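# On finite-time stabilizability of compact sets when the control space is a sphere bundle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which compact subsets $A$ of a Riemannian $n$-manifold $X$ can be stabilized in finite time, with a continuous settling time, by unit-speed feedback that is continuous away from $A$. It is necessary that $A\hookrightarrow X$ be a cofibration. We prove that this is also sufficient when $n\ge 6$ and $A$ has zero $(n-2)$-dimensional Hausdorff measure. For arbitrary $n$ and $A$, it is necessary and sufficient once $\max\{3,6-n\}$ controller states are added. Without extra states there are metric obstructions as well. For $n\geq5$ and arbitrary $A$, we show that the problem is solvable exactly when some asymptotically stabilizing vector field has orbits that can be followed, ever closer to $A$, on an ever shorter tether. The same statements characterize the compact zero sets of smooth Kurdyka–Łojasiewicz functions.

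## 1. Introduction

Consider a vehicle that cannot slow down: $\dot x=u$ with $x\in\mathbb R^n$ and $\|u\|=1$. Its control space is a sphere bundle. To stabilize a point, or a compact smooth submanifold, one heads for the nearest point of the target and arrives in finite time. For a general compact target $A$ this recipe fails, since nearest points need not be unique however close to $A$ one starts. One may instead normalize a vector field under which $A$ is asymptotically stable. This preserves stability, but the arrival time is now the length of an orbit, which may be infinite.

Jongeneel, Scolamiero and Johansson [15] use this system to compare the necessary conditions of Brockett [3] and Coron [6], in the general form given by Kvalheim [18]. They allow the feedback to be discontinuous on $A$, they assume that $A\hookrightarrow X$ is a cofibration, and they stabilize a point and a circle in finite time. The necessary conditions themselves, however, hold whenever $A$ is asymptotically stabilizable. They cannot tell whether $A$ is ever reached.

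**Question A:** "*Which compact sets can be stabilized in finite time?*"

For asymptotic stability, Günther and Segal [10] showed that the compacta occurring as attractors of flows on manifolds are the finite-dimensional ones with the shape of a finite polyhedron. For orbits of finite length, necessary conditions are known. Łojasiewicz [20] and Kurdyka [17] retract a neighbourhood onto the zero set of a function satisfying a gradient inequality. Cibotaru and Galaz-García [5] show that such a set even has a mapping cylinder neighbourhood. We are not aware of a converse.

**Contribution.** We answer Question A, for continuous settling times, in three settings.

1. For $n\ge5$ and any compact $A$, the length of orbits can be replaced by a much weaker quantity, their tether length (Theorem 3.1).
2. For $n\ge 6$ and $\mathcal H^{n-2}(A)=0$, the cofibration assumption of [15] is equivalent to finite-time stabilizability (Theorem 3.5). Here $\mathcal H^k$ denotes Hausdorff measure.
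3. With $\max\{3,6-n\}$ additional states, this equivalence holds for every compact set in every manifold (Theorem 3.7). A finite-time counterpart of the Günther–Segal theorem follows (Corollary 3.8).

The main work lies in the first item. The other two combine it with theorems of Quinn [24] and Kirby and Siebenmann [16].

### 1.1. Control systems

Throughout, $X$ is a smooth Riemannian $n$-manifold without boundary and $A\subseteq X$ is nonempty and compact. A control system consists of a control space $\mathcal U\to X$ and a continuous fiber-preserving map $f:\mathcal U\to TX$. A feedback is a section $\sigma$ over a neighbourhood of $A$ for which $f\circ\sigma$ is measurable and locally bounded. Solutions are understood in the sense of Filippov [7]. The closed loop is then an inclusion $\dot x\in F(x)$ satisfying the *basic conditions*: $F$ is locally bounded, with closed graph and nonempty compact convex values.

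We call $A$ a ***finite-time attractor*** of such an inclusion if it is asymptotically stable and, for every $\varepsilon>0$, all solutions starting sufficiently close to $A$ reach $A$ within time $\varepsilon$. Continuity of the settling time at $A$ is thus part of the definition, as it is in the converse theorem of Bhat and Bernstein [1].

We call $A$ ***finite-time stabilizable*** if it is a finite-time attractor under some feedback for the unit sphere bundle $S(TX)\hookrightarrow TX$ that is continuous off $A$.

The sphere bundle is representative. Suppose there is a continuous fiber-preserving map $s:S(TX)\to\mathcal U$ with $f(s(v))$ a positive multiple of $v$. Composition with $s$ then transfers our feedbacks to $\mathcal U$. Conversely, by Proposition 2.1, a set that is a finite-time attractor for any control system is finite-time stabilizable.

### 1.2. A necessary condition for finite-time stabilization

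**(i) The cofibration condition.** The inclusion $A\hookrightarrow X$ is a cofibration.

Equivalently, $A$ is a retract of a neighbourhood, or an absolute neighbourhood retract (ANR), or locally contractible. Necessity is recalled in Proposition 2.1.

**Example 1.1** (Asymptotic stability is not enough). The Warsaw circle is asymptotically stable for a planar flow [12]. It is not locally connected, so it is not finite-time stabilizable. ∘

**Example 1.2** (Condition (i) is not enough). Let $S$ be the image of the boundary of $[-1,1]\times[0,2]$ under the planar homeomorphism $(r,\vartheta)\mapsto(r,\vartheta+1/r)$. Put $A=S\times\mathbb T^{n-2}\subseteq\mathbb R^2\times\mathbb T^{n-2}$. This topological hypersurface satisfies (i), and it is asymptotically stabilizable by the Riemann mapping theorem.

Along a path in the complement of $A$ with $r<1$, the quantity $\vartheta-1/r$ varies by less than $\pi$. Crossing $\{2\pi j\le 1/r\le2\pi(j+1)\}$ therefore takes length at least $1/(2j+2)$, and these lengths are not summable. If $A$ were finite-time stabilizable, Proposition 2.1(b) would join all points near $A$ to one compact subset of $X\setminus A$ by paths of bounded length in $X\setminus A$. Hence it is not. ∘

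**Question B:** "*What is the metric obstruction in Example 1.2, and when is it absent?*"

## 2. Lyapunov stability and collars

A ***collar*** of $A$, on an open neighbourhood $B$, is a diffeomorphism $\Phi:M\times\mathbb R\to B\setminus A$, with $M$ a closed smooth manifold, such that every
$$N_t:=A\cup\Phi(M\times[t,\infty))$$
is a compact neighbourhood of $A$. We call $t$ the *level* and the curves $\Phi(m,\cdot)$ the *lines*.

Collars describe asymptotic stability. If $A$ is asymptotically stable under an inclusion satisfying the basic conditions, then its basin carries a smooth proper function $V\geq0$ with $V^{-1}(0)=A$ and $\mathrm dV(v)\le -V(x)$ for all $v\in F(x)$ [21, Cor. 13]. The orbits of any smooth vector field along which $V$ strictly decreases, parametrized by $-\log V$, form a collar, *cf.* [26].

A collar is ***short*** if
$$\sup_{m\in M}\ \operatorname{length}\Phi(m,[t,\infty))\to0\quad\text{as }t\to\infty .$$

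A ***Kurdyka–Łojasiewicz (KŁ) function*** for $A$ is a smooth function $V\ge0$ on a neighbourhood of $A$, with $V^{-1}(0)=A$, such that $\|\nabla(\varphi\circ V)\|\ge1$ off $A$. Here $\varphi$ is some homeomorphism of $[0,\infty)$ that is $C^1$ on $(0,\infty)$.

The next result collects standard arguments, *cf.* [1, 2, 5, 17].

**Proposition 2.1** (Finite time and finite length). *The following are equivalent.*

- (a) *$A$ is a finite-time attractor of an inclusion satisfying the basic conditions.*
- (b) *$A$ has a short collar.*
- (c) *$A$ is finite-time stabilizable, by a feedback that is smooth off $A$.*
- (d) *$A$ has a KŁ function.*
- (e) *$A$ is a finite-time attractor of a continuous vector field.*

*If they hold, then so does the cofibration condition. Moreover, the basin in* (c) *can then be any open set on which $A$ has a collar.*

*Proof.* (a)⇒(b). Embed $X$ in a Euclidean space and take the Lyapunov function $V$ above. Choose $c_i\downarrow0$ such that all solutions from $\{V\le c_i\}$ reach $A$ within time $2^{-i}$, and put $L_i=\{c_{i+1}\le V\le c_i\}$.

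Let $F_\delta(x)$ be the $\delta$-neighbourhood of $\operatorname{conv}F(\mathbb B_\delta(x))$. As $\delta\to0$, uniform limits of solutions of $F_\delta$ solve $F$ [7, §7]. By Arzelà–Ascoli, there is thus a $\delta_i>0$ such that no solution of $F_{\delta_i}$ stays in $L_i$ for time $2^{-i}$. A fine partition of unity gives a bounded smooth vector field $Y$ on $\{0<V\leq c_1\}$ with $\mathrm dV(Y)<0$ and $Y\in F_{\delta_i}$ on $L_i$. Its orbits in $\{0<V<c_1\}$, reparametrized by a function of $V$, form a short collar.

(b)⇒(c). Use the unit tangent to the lines, extended measurably over $A$. The function $e^{-t}$, extended by zero on $A$, is continuous and strictly decreases along solutions off $A$. Hence solutions cannot leave $A$ or any $N_t$. The settling time is the remaining length of the line.

(b)⇒(d). The function $m\mapsto\operatorname{length}\Phi(m,[0,\infty))$ is continuous. Choose a smooth $S(m,t)$ that decreases to it uniformly as $t\to\infty$, and put
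$$L(\Phi(m,t)):=S(m,t)-\operatorname{length}\Phi(m,[0,t]),\qquad t\ge0 .$$
Then $L$ is smooth and positive, tends to zero at $A$, and satisfies $\|\nabla L\|\ge1$. For a homeomorphism $\psi$ of $[0,\infty)$ that is sufficiently flat at $0$ and has $\psi'>0$ elsewhere, $\psi\circ L$ is smooth across $A$ [19, Lem. 4.3]. Take $\varphi=\psi^{-1}$.

(d)⇒(e). With $L=\varphi\circ V$, the continuous vector field $-\sqrt L\,\nabla L/\|\nabla L\|$ gives $\dot L\le-\sqrt L$. Finally, both (c) and (e) imply (a).

Given a short collar, send each point to the endpoint of its line. This is a retraction $B\to A$, so (i) holds.

For the last claim we use the infinite repetition argument of [25]. Let $\Phi'$ be a short collar and $\Phi$ any collar on $B$. Choose $N'_a\subseteq N_b\subseteq N'_c\subseteq N_d$, each in the interior of the next, and let $C_1,C_2,C_3$ be the cobordisms between consecutive boundaries. Both $C_1C_2$ and $C_2C_3$ are products. Hence $C_1\cong C_1C_2C_3\cong C_3$, and $C_2C_1$ is a product too. Therefore
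$$B\setminus\operatorname{int}N'_a\cong C_1(C_2C_1)(C_2C_1)\cdots=(C_1C_2)(C_1C_2)\cdots\cong\partial N_a'\times[0,\infty).$$
So the part of $\Phi'$ near $A$ extends to a collar on $B$. ∎

## 3. A tether condition

A ***tether*** for a smooth path $\gamma:[a,b]\to X\setminus A$ is a smooth map $H:[a,b]\times[0,1]\to X\setminus A$ with $H(t,0)=\gamma(t)$ and $H(t,1)$ independent of $t$. The ***tether length*** of $\gamma$ is
$$\tau(\gamma):=\inf_H\ \max_{t,u}\|\partial_uH(t,u)\|.$$
It measures how much cable is needed to travel along $\gamma$ while attached to a fixed anchor, if the cable may not touch $A$. This is a version of the homotopic Fréchet distance [4] from $\gamma$ to a point. Clearly $\frac12\operatorname{diam}\gamma\le\tau(\gamma)\le\operatorname{length}\gamma$. Arbitrarily long paths can have small tether length.

**(ii) The tether condition.** There is a collar $\Phi$ of $A$ such that
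$$\sup_{m\in M,\ b>a}\tau\big(\Phi(m,\cdot)|_{[a,b]}\big)\to0\quad\text{as }a\to\infty. \tag{3.1}$$

The tethers of different orbit segments need not be related in any way.

**Theorem 3.1** (The tether condition is necessary and sufficient). *Let $n\ge5$. Then $A$ is finite-time stabilizable if and only if the tether condition holds. More precisely, suppose a collar $\Phi$ on $B$ satisfies* (3.1). *Then there is a homeomorphism $\Psi$ of $B$, equal to the identity on $A$ and a diffeomorphism off $A$, such that $\Psi\circ\Phi$ is short.*

The idea is to cut the collar into layers. In each layer we deform the lines so that they run along finitely many fixed arcs, the *lanes*, and change lanes a bounded number of times. We then pull each lane along its tether to the anchor. Travel on a lane becomes almost free, and each change costs a bounded multiple of the tether length.

Shortening a family of paths by collapsing the set on which they spend most of their time goes back to Gromov [8]; see also Nabutovsky and Rotman [23]. Those arguments produce paths that may cross each other. A feedback requires the paths to remain a foliation.

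We need two elementary lemmas. For a function $g$ along a curve, write $\operatorname{Var}(g)=\int|g'|$, taken over the parameter set under discussion. For $[0,1]$-valued functions, $\operatorname{Var}(gh)\le\operatorname{Var}(g)+\operatorname{Var}(h)$. Smooth maps on compact sets are understood to be defined on neighbourhoods.

**Lemma 3.2** (Contractions). *Let $z\in\mathbb R^k$ and $\theta\in(0,1)$. Let $g:\mathbb R\times\mathbb R^k\to[0,1]$ be smooth and compactly supported, with each $g(t,\cdot)$ nonincreasing along the rays issuing from $z$. Then*
$$(t,w)\mapsto(t,\tilde w),\qquad \tilde w=z+\lambda\,(w-z),\qquad\lambda=1-(1-\theta)g(t,w),$$
*is a diffeomorphism that preserves $\operatorname{supp}g$ and is the identity elsewhere. Along a curve in $\{|w-z|\le2\}$, we have $\operatorname{Var}(\tilde w)\le\operatorname{Var}(w)+2\operatorname{Var}(g)$.*

*Proof.* Each ray is preserved, and on it $\varrho\mapsto\lambda\varrho$ has derivative at least $\theta$. The Jacobian determinant is $\lambda^{k-1}(\lambda+\varrho\,\partial_\varrho\lambda)>0$. The estimate is the product rule. ∎

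We call this map the *contraction towards $z$ with cutoff $g$ and factor $\theta$*.

**Lemma 3.3** (Finite contact). *Let $h$ be smooth on a compact set $K\subseteq M\times\mathbb R$. Suppose that each $\{m\}\times\mathbb R$ contains at most $k$ zeros of $h$ in $K$, and that $\partial_th\ne0$ or $\partial_t^2h\neq0$ at each of them. Let $\tilde h$ be sufficiently $C^2$-close to $h$, and let $\delta>0$ be sufficiently small. Then, for every $m$, the set*
$$\{t:(m,t)\in K,\ |\tilde h(m,t)|\le\delta\}$$
*is covered by at most $2k$ intervals on which $\tilde h(m,\cdot)$ is monotone. Their total length is $O(\sqrt\delta)$, uniformly in $m$.*

*Proof.* Fix $m_0$. There are $c>0$ and at most $k$ intervals such that on each, either $|\partial_th|>c$ throughout or $|\partial_t^2h|>c$ throughout, while $|h|>c$ on the rest of $K\cap(\{m_0\}\times\mathbb R)$. With $c/2$ in place of $c$, this persists for nearby $m$ and $\tilde h$. Each interval splits into at most two on which $\tilde h$ is monotone, and on each of those $\{|\tilde h|\le\delta\}$ is an interval of length $O(\sqrt{\delta})$. Conclude by compactness of $M$. ∎

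*Proof of Theorem 3.1.* A short collar satisfies (3.1). By Proposition 2.1, it remains to construct $\Psi$.

Components of $M$ can be treated separately, so let $M$ be connected, and fix a Riemannian metric on it with distance $d_M$. Identify $\Omega:=B\setminus A$ with $M\times\mathbb R$. Lengths in $\Omega$ are always measured in $X$. The letter $C$ denotes constants depending only on $n$.

A *bump* is a smooth, compactly supported function $\mathbb R\to[0,1]$ that is first nondecreasing and then nonincreasing. We also fix a smooth nondecreasing $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $(\log\zeta)''<0$ on $(0,1)$. One example is given by
$$\log\zeta(s)=-\int_s^1(v-s)v^{-3}e^{-1/(1-v)}\,\mathrm dv,\qquad 0<s<1 .$$

**Step 1: layers and lanes.** Put $\varepsilon_i=2^{-i}\varepsilon_0$. Everything below takes place within distance $C\varepsilon_0$ of $A$, hence in $B$ for small $\varepsilon_0$. Choose $t_1<t_2<\cdots\to\infty$ such that the *layer* $W_i=M\times[t_i,t_{i+1}]$ lies within $\varepsilon_i$ of $A$, and each segment $\{m\}\times[t_i,t_{i+1}]$ has tether length less than $\varepsilon_i$.

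Each step is carried out for all layers before the next step begins. We mostly suppress the index $i$.

Let $\Lambda$ bound $\|\mathrm D\Phi\|$ on $W_i$. Choose $r\le\varepsilon/\Lambda$ so small that the exponential maps of $M$ are $2$-bi-Lipschitz diffeomorphisms on balls of radius $4r$. Let $P\subseteq M$ be a maximal $r$-separated set. Every point of $M$ is within $r$ of $P$, and within $2r$ of at most $\kappa=\kappa(n)$ points of $P$. Choose a compact interval $J\subseteq(t_i,t_{i+1})$ whose complement in $[t_i,t_{i+1}]$ has measure at most $r$. The lanes are the arcs $\{p\}\times J$, $p\in P$.

**Step 2: disjoint boxes around the tethers.** Identify $T_pM$ isometrically with $\mathbb R\times\mathbb R^{n-2}$. Write $w=(u,y)$ and $e=(1,0)$, and put
$$D_\rho=\{-2\rho\le u\le1+2\rho,\ |y|\le2\rho\}.$$
We construct $\rho\in(0,1/100)$ and embeddings $E_p:J\times D_\rho\to\Omega$, whose images we call *boxes*, with the following properties.

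- **(B1)** The boxes of all layers have pairwise disjoint neighbourhoods, forming a locally finite family in $\Omega$.
- **(B2)** $E_p(t,w)=(\exp_p(rw),t)$ for $|w|\le2\rho$.
- **(B3)** $\|\partial_wE_p\|<C\varepsilon$, and the curve $E_p(\cdot,e)$ has length less than $\varepsilon$.

Take a tether for the lane through $p$. Precede each of its $u$-curves by a short trip out and back along $u\mapsto(\exp_p(rue),t)$, and reparametrize. This gives a smooth map $H_p:J\times[-\frac1{10},\frac{11}{10}]\to\Omega$ that equals $(\exp_p(rue),t)$ for $|u|\le\frac1{10}$, is constant on $\{u=1\}$, and satisfies $\|\partial_uH_p\|<C\varepsilon$.

The rectangles of layer $i$ lie within $C\varepsilon_i$ of $A$. So all the $H_p$ together form a proper map of a surface into $\Omega$, which embeds the union of the strips $|u|\le\frac1{10}$. Since $n\ge5$, general position [13, Ch. 2–3] makes this map a proper embedding, after a perturbation that is arbitrarily $C^1$-small on each rectangle and fixes the strips $|u|\le\frac1{20}$.

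Near the lane, the $y$-derivatives of $(\exp_p(rw),t)$ form a normal frame of the rectangle. Extend this frame over the rectangle, scaled to have norm less than $C\varepsilon$. The resulting tubular neighbourhood can be chosen to agree with $(\exp_p(rw),t)$ near the lane. For small $\rho$ it gives $E_p$.

**Step 3: moving the lines onto the lanes.** Choose distinct numbers $a_p$ with $|a_p|(t_{i+1}-t_i)\le r/20$. For $0<\delta\le r/20$, define on $W_i$
$$\ell_p(m,t)=d_M(m,p)+a_p(t-t_i),\qquad g_p=\prod_{q\in P\setminus\{p\}}\zeta\Big(\frac{\ell_q-\ell_p}{\delta}-1\Big).$$
These are smoothed indicator functions of Voronoi cells whose walls move with $t$.

On $\operatorname{supp}g_p$ we have $\ell_q\ge\ell_p+\delta$ for all $q\neq p$. So the supports are disjoint, and $d_M(m,p)\le11r/10$ on $\operatorname{supp}g_p$. If the factor indexed by $q$ is not locally constant at such a point, then $|d_M(m,q)-d_M(m,p)|\le r/5$. Both distances then lie in $[2r/5,2r)$, where they are smooth. Hence $g_p$ is smooth. It equals $1$ where $d_M(m,p)\le r/3$. By the triangle inequality, it is nonincreasing along geodesics issuing from $p$.

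Let $\beta$ be a bump supported in $(t_i,t_{i+1})$ and equal to $1$ near $J$. In the coordinates $w=r^{-1}\exp_p^{-1}(m)$, apply the contraction towards $0$ with cutoff $\beta g_p$ and factor $\rho/4$. Over all $p$ and $i$, these maps define a level-preserving diffeomorphism $\Theta$ of $\Omega$.

We claim that for small $\delta$, every new line $c=\Theta(m,\cdot)$ has the following properties in layer $i$.

- **(L1)** Its part in $W_i$ outside the sets $E_p(J\times\{|w|\le\rho/2\})$ has length at most $C\varepsilon$.
- **(L2)** It meets at most $\kappa$ of the sets $E_p(J\times\{|w|\le2\rho\})$, and in them $\operatorname{Var}(w)\le C$.
- **(L3)** In these sets, $h:=\rho^2-|w|^2$ has at most $2\kappa$ zeros along $c$, each of order at most two.

Fix $m$. At most $\kappa$ of the functions $g_p(m,\cdot)$ are not identically zero. Each $\ell_q-\ell_p$ is affine in $t$ with nonzero slope. So $g_p(m,\cdot)$ is log-concave, and $(\log g_p)''<0$ wherever $0<g_p<1$. In particular $\operatorname{Var}(\beta g_p)\le4$, and the $M$-component of $c$ has $d_M$-length at most $8\kappa r$. Since $\Theta$ preserves $\operatorname{supp}(\beta g_p)$, this gives (L2).

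If no $g_p(m,t)$ equals $1$, then $0\le\ell_q-\ell_p<2\delta$ for some $p\ne q$. The set of such $t$ has measure at most $\sum_{p\ne q}2\delta/|a_p-a_q|$, which we make smaller than $r$. At all other $t\in J$ we have $|w|\le\rho/2$ for some $p$. So the length in (L1) is at most $\Lambda(8\kappa r+2r)$.

For (L3), note that along $c$, for $t\in J$,
$$|w|=r^{-1}d_M(m,p)\big(1-(1-\rho/4)\,g_p(m,t)\big).$$
This is at most $\rho/2$ if $g_p=1$, and at least $1/3$ if $g_p=0$. So $|w|=\rho$ prescribes one value of $g_p(m,\cdot)$ in $(0,1)$. By strict log-concavity, this value is taken at most twice, and with order at most two.

**Step 4: general position.** From now on, "line" means a curve $\Theta(m,\cdot)$. Write $\Theta^{-1}\circ E_p=(\pi_p,\nu_p)\in M\times\mathbb R$. Since $\dim M\ge4$, a generic map of a surface to $M$ is an immersion without triple points [13, Ch. 3]. Perturb the $\pi_p$ slightly in $C^\infty$, keeping $\nu_p$, so that this holds on the disjoint union of the rectangles $\{y=0\}$ of layer $i$.

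We keep the notation $E_p$ and $(t,w)$ for the perturbed embeddings and their coordinates, and put $U_p=E_p(J\times\{|w|\le\rho\})$. For a small enough perturbation, (B1) and (B3) persist, and $U_p$ lies between the old sets $\{|w|\le\rho/2\}$ and $\{|w|\le3\rho/2\}$. Every line then has the following properties.

- **(P1)** Its part in $W_i\setminus\bigcup_pU_p$ has length at most $C\varepsilon$.
- **(P2)** It meets at most $\kappa$ of the $U_p$. In them, the coordinate $t$ equals the level, and $\operatorname{Var}(w)\le C$.
- **(P3)** The conclusion of Lemma 3.3 holds for $h=\rho^2-|w|^2$ on $\bigcup_pU_p$, with $k=2\kappa$.
- **(P4)** The conclusion of Lemma 3.3 holds for $|y|^2$ on the boxes of layer $i$, with $k=2$.

Property (P3) follows from (L3) and the stability assertion in Lemma 3.3. For (P4), a line meets the rectangles of layer $i$ at most twice and is never tangent to them. Hence $(|y|^2)''=2|y'|^2>0$ at each intersection.

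**Step 5: pulling the lanes to their anchors.** Let $L$ bound $\|\partial_tE_p\|$ for all $p\in P$. We make the following choices, in this order.

1. Bumps $\beta_1,\beta_2$ supported in $\operatorname{int}J$, with $\beta_1=1$ on $\operatorname{supp}\beta_2$, such that $J\cap\{\beta_2<1\}$ has measure at most $\varepsilon/L$.
2. A bump $\omega$ supported in $(-2\rho,1+2\rho)$ and equal to $1$ on $[-\rho,1+\rho]$.
3. A number $\theta\in(0,1)$ such that $\|\partial_tE_p(t,w)\|\le\|\partial_tE_p(t,e)\|+\varepsilon/|J|$ whenever $|w-e|\le2\theta$.
4. A small $\eta\in(0,\rho)$, and then a small $\delta'>0$, both specified in Step 6.

In each box, first apply the contraction towards $0$ with factor $\eta/2$ and cutoff
$$g^{(1)}=\beta_1(t)\,\zeta(h/\delta').$$
Then apply the contraction towards $e$ with factor $\theta$ and cutoff
$$g^{(2)}=\beta_2(t)\,\omega(u)\,\zeta\big(2-2|y|^2/\eta^2\big).$$
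Both cutoffs satisfy the hypotheses of Lemma 3.2 and are supported in the interior of the box. By (B1), these maps combine to a diffeomorphism $\Xi$ of $\Omega$. In a box, write it as $(t,w)\mapsto(t,\tilde w)$.

**Step 6: the length estimate.** Fix a line $c$. The points of $c$ in the boxes of layer $i$ that $\Xi$ can move lie in three sets:
$$I_0=\{h\ge\delta'\},\qquad I_1=\{0\le h<\delta'\},\qquad I_2=\{h<0,\ |y|\le\eta\}.$$
By (B3), the length of their image is at most
$$\int_{I_0\cup I_1\cup I_2}\|\partial_tE_p(t,\tilde w)\|\,|t'|\;+\;C\varepsilon\operatorname{Var}(\tilde w). \tag{3.2}$$
We show that (3.2) is at most $C\varepsilon$.

By (P4), $I_2$ is covered by at most four intervals on which $|y|$ is monotone, of total length $O(\eta)$. Choose $\eta$ so that, for every line, the variations of $t$, $w$, $\beta_2(t)$ and $\omega(u)$ over these intervals are at most $\min\{1,\varepsilon/L\}$.

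Now put $\Gamma(\lambda,y)=\zeta(2-2\lambda^2|y|^2/\eta^2)$, for $0\le\lambda\le1$ and $|y|\le1$. By (P3), $I_1$ is covered by at most $4\kappa$ intervals on which $h$ is monotone, of total length $O(\sqrt{\delta'})$. Choose $\delta'$ so that, for every line, $\operatorname{Var}(t)\le\varepsilon/L$ and $\|\Gamma\|_{C^2}\operatorname{Var}(y)\le1$ over these intervals.

*The integral.* On $I_0\cap\{\beta_2=1\}$, the first contraction moves the point into $\{g^{(2)}=1\}$, so that $|\tilde w-e|\le2\theta$. By (P2), (B3) and the choice of $\theta$, this set contributes at most $2\kappa\varepsilon$. On each of $I_0\cap\{\beta_2<1\}$, $I_1$ and $I_2$, we have $\operatorname{Var}(t)\le\varepsilon/L$. So each of these contributes at most $\varepsilon$.

*The variation.* Let $\hat g$ be the value of $g^{(2)}$ after the first contraction. Applying Lemma 3.2 twice gives
$$\operatorname{Var}(\tilde w)\le\operatorname{Var}(w)+2\operatorname{Var}(g^{(1)})+2\operatorname{Var}(\hat g).$$
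By (P2) and the choices above, $\operatorname{Var}(w)\le C$ and $\operatorname{Var}(g^{(1)})\le2+4\kappa$. On $I_2$ we have $\hat g=g^{(2)}$, whose variation there is at most $6$. On $I_0\cup I_1$,
$$\hat g=\beta_2(t)\,\Gamma(\lambda,y),\qquad\lambda=1-(1-\eta/2)\,\zeta(h/\delta').$$
The factor $\beta_2(t)$ has variation at most $2$, and $\Gamma=1$ on $I_0$.

On each interval covering $I_1$, the function $\lambda$ is monotone. So is $\Gamma(\cdot,y_0)$, where $y_0$ is the initial value of $y$ on the interval. Therefore, on that interval,
$$\operatorname{Var}\big(\Gamma(\lambda,y)\big)\le\int|\partial_\lambda\Gamma(\lambda,y_0)|\,|\lambda'|+2\|\Gamma\|_{C^2}\operatorname{Var}(y)\le3 .$$
Hence $\operatorname{Var}(\tilde w)\le C$, and (3.2) is at most $C\varepsilon$.

**Step 7: conclusion.** Put $\Psi=\Xi\circ\Theta$. Layers and boxes are compact in $\Omega$. So, given $j$, there is an $a\geq t_j$ such that $M\times[a,\infty)$ misses all layers and boxes of index less than $j$. The map $\Xi$ fixes every point of a line outside the sets $I_0,I_1,I_2$ of the various layers, and those points are accounted for by (P1). Together with Step 6, this gives
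$$\operatorname{length}\Psi(m,[a,\infty))\le C\sum_{i\ge j}\varepsilon_i\qquad\text{for all }m\in M .$$

Finally, $\Theta$ preserves each layer and $\Xi$ preserves each box, and at index $i$ both move points by at most $C\varepsilon_i$. Hence $\Psi$ and $\Psi^{-1}$ extend continuously by the identity on $A$. Thus $\Psi\circ\Phi$ is a short collar. ∎

### 3.1. The cofibration condition

Theorem 3.1 answers the first half of Question B for $n\geq5$. For the second half, we observe that a sufficiently thin set cannot obstruct a tether.

**Lemma 3.4** (Thin sets). *Let $\mathcal H^{n-2}(A)=0$. There is a constant $C_0$ such that $\tau(\gamma)\le C_0\operatorname{diam}\gamma$ for all smooth paths $\gamma$ in $X\setminus A$ that are sufficiently small and close to $A$. Moreover, $X\setminus A$ is locally $1$-connected at $A$: near $A$, nearby points of $X\setminus A$ are joined by small paths in $X\setminus A$, and small loops in $X\setminus A$ have small null-homotopies in $X\setminus A$.*

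*Proof.* Work in one of finitely many convex bi-Lipschitz charts covering $A$. Let $H(t,u)=(1-u)\gamma(t)+u\gamma(a)$. The vectors $v$ for which $H+v$ meets $A$ form the image of $A\times[a,b]\times[0,1]$ under the Lipschitz map $(x,t,u)\mapsto x-H(t,u)$.

Cover $A$ by balls of diameters $d_j$ with $\sum d_j^{n-2}$ arbitrarily small. The product of the $j$-th ball with the rectangle is covered by $O(d_j^{-2})$ sets of diameter $O(d_j)$. So the image is a Lebesgue null set, and we can choose $v$ outside it with $|v|$ arbitrarily small. Translate $\gamma$ to $\gamma+v$, and then follow $H+v$. This gives the required tether, which for a loop is a small null-homotopy. Translating a segment in the same way joins nearby points. ∎

We use two results from geometric topology.

*Mapping cylinder neighbourhoods* (Quinn [24, Thm. 3.1.1], following Miller [22]). Let $n\ge6$, and let $A\subseteq X$ be a compact ANR of dimension at most $n-3$ whose complement is locally $1$-connected at $A$. Then some neighbourhood of $A$ is homeomorphic, relative to $A$, to the mapping cylinder of a map $q:M\to A$, where $M$ is a closed topological $(n-1)$-manifold.

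*Smoothing of products* (Kirby and Siebenmann [16, Essay I, Thms. 4.1 and 5.1]). Let $M$ be a closed topological manifold of dimension at least $5$, and let $\Sigma$ be a smooth structure on $M\times\mathbb R$. Then $M$ has a smooth structure for which there are diffeomorphisms $M\times\mathbb R\to(M\times\mathbb R)_\Sigma$ closer to the identity than any prescribed positive continuous function.

**Theorem 3.5** (The cofibration condition is sufficient for thin sets). *Let $n\ge6$ and $\mathcal H^{n-2}(A)=0$. Then $A$ is finite-time stabilizable if and only if $A\hookrightarrow X$ is a cofibration.*

*Proof.* Necessity is part of Proposition 2.1. Conversely, let $A$ be an ANR. The hypothesis on $\mathcal H^{n-2}(A)$ gives $\dim A\le n-3$ [14, Ch. VII]. By Lemma 3.4, Quinn's theorem applies. It provides a homeomorphism $\Phi_0:M\times\mathbb R\to B\setminus A$ with all the properties of a collar except smoothness, such that $\Phi_0(m,t)\to q(m)$ uniformly as $t\to\infty$.

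Pull back the smooth structure of $X$ by $\Phi_0$ and apply the smoothing theorem. Choose the error so small that levels change by at most $1$, and that the resulting diffeomorphism $\Phi$ is within $e^{-t}$ of $\Phi_0$ at level $t$. Then $\Phi$ is a collar whose lines converge uniformly. The diameters of their tails tend to zero uniformly, so Lemma 3.4 gives (3.1). Now apply Theorem 3.1. ∎

For instance, every simple closed curve of Hausdorff dimension less than $4$ in $\mathbb R^6$ is finite-time stabilizable, even if it has no tangent anywhere.

**Example 3.6** (The measure hypothesis is sharp). Take a smooth knot $\mathbb S^{n-2}\subseteq\mathbb R^n$ with non-abelian group, such as an iterated spin of the trefoil. Form the connected sum of infinitely many copies that shrink geometrically to a point. The result $A$ is a topological sphere, so it satisfies (i), and $\mathcal H^{n-2}(A)<\infty$.

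By van Kampen's theorem, $\pi_1(\mathbb R^n\setminus A)$ is a strictly increasing union of amalgamated products, so it is not finitely generated. A collar would make $\mathbb R^n\setminus A$ homotopy equivalent to a compact manifold. Hence $A$ is not even asymptotically stabilizable. ∘

### 3.2. Generalizations

Both hypotheses of Theorem 3.5 disappear when the controller has a few states of its own. Consider
$$\dot x=u,\qquad\dot z=v,\qquad z\in\mathbb R^k,\qquad\|u\|^2+\|v\|^2=1 .$$
A feedback for this system is a dynamic feedback for $\dot x=u$ with $\|u\|\le1$.

**Theorem 3.7** (Arbitrary compact sets). *Let $n$ and $A$ be arbitrary, and let $k\ge\max\{3,6-n\}$. Then $A\times\{0\}$ is finite-time stabilizable in $X\times\mathbb R^k$ if and only if $A\hookrightarrow X$ is a cofibration.*

*Proof.* We have $n+k\ge6$. Since $n+k-2>n$, we also have $\mathcal H^{n+k-2}(A\times\{0\})=0$. Being an ANR does not depend on the embedding, so Theorem 3.5 applies. ∎

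Controller states thus remove the obstructions in Examples 1.2 and 3.6. No number of them removes the one in Example 1.1.

**Corollary 3.8** (The topological types of finite-time attractors). *A nonempty compact metric space is homeomorphic to a finite-time attractor of a continuous vector field on a manifold if and only if it is finite-dimensional and locally contractible. If its dimension is $d$, the manifold can be taken to be $\mathbb R^N$ with $N=\max\{2d+1,6\}$.*

*Proof.* Necessity follows from Proposition 2.1. Conversely, a compactum of dimension $d$ embeds in $\mathbb R^{2d+1}$ with zero $\mathcal H^{d+1}$-measure [14, Ch. VII]. Since $N-2\ge d+1$, Theorem 3.5 and Proposition 2.1 apply. ∎

**Remark 3.9** (Comparison to [5, 17, 20]). By Proposition 2.1, each result above also characterizes the compact zero sets of smooth KŁ functions. In particular, for $n\ge6$, every compact neighbourhood retract with $\mathcal H^{n-2}(A)=0$ is such a zero set. This is a converse to the retraction theorem of Łojasiewicz and Kurdyka. Example 1.2 shows that the mapping cylinder neighbourhood obtained in [5] is not sufficient in general. ∘

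**Remark 3.10** (Comparison to [9, 11]). Grüne, Sontag and Wirth [9] show that, away from exceptional dimensions, a change of coordinates turns asymptotic stability of a point into exponential stability. Theorem 3.1 and Lemma 3.4 give a related statement for sets. If $n\ge5$ and $\mathcal H^{n-2}(A)=0$, then every collar with uniformly convergent lines becomes short after a change of coordinates that fixes $A$ pointwise. This complements the Lyapunov tests of [11] for finite-time convergence to a continuum of equilibria. ∘

## 4. Discussion and conclusion

**(a) (On the topological input).** A short collar deformation retracts the compact manifold $N_0$ onto $A$. So Corollary 3.8 implies that every finite-dimensional compact ANR has the homotopy type of a finite complex, which is the finite-dimensional case of West's theorem [27]. Any proof of the corollary must therefore contain an input of that strength.

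**(b) (On low dimensions).** Steps 2 and 4 use $n\ge5$. We do not prove Theorem 3.1 for $n\le4$, nor Theorem 3.5 for $n\in\{4,5\}$. In dimension three the lanes can be knotted, and tethers do not detect this.

**(c) (On thick sets).** The tether condition asks for the existence of a suitable collar. For thin sets with $n\geq6$, Theorem 3.5 reduces it to a property of $A$ alone. We do not have such a reduction for general $A$ without controller states.

**(d) (On underactuated systems).** Conditions (i) and (ii) are necessary for every control system, and for Filippov feedback with discontinuities anywhere. Sufficiency uses that all directions are available. When they are not, the conditions of [15, 18] impose further restrictions, and we leave their interaction with the tether condition open.
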